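# Two phase transitions for p-resistances on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

On standard geometric graphs in dimension $d$, the $p$-resistance is known to carry global information for $p<p^*=1+1/(d-1)$ and to degenerate for $p>p^{**}=1+1/(d-2)$. We ask what can be achieved when the graph and its weights are chosen freely, and prove that both values are then sharp thresholds. The best possible ratio between the resistances of distant points and of neighboring points grows polynomially below $p^*$, grows logarithmically between $p^*$ and $p^{**}$, and is bounded above $p^{**}$. Convergence to a metric with the correct topology is possible exactly for $p<p^*$. Behind this is a structure theorem for all weighted graphs: for every $p>1$, the class of $p$-resistance metrics has Assouad–Nagata dimension exactly $\lfloor q\rfloor+1$, where $1/p+1/q=1$. In particular, a bounded number of trees describes all $p$-resistances of any graph up to a constant factor.

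## 1 Introduction

The resistance distance on a large neighborhood graph is dominated by the degrees of the two endpoints (von Luxburg et al., 2010). Alamgir and von Luxburg (2011) proposed to repair this by replacing the squares in the flow energy with $p$-th powers; see also Herbster and Lever (2009). For unweighted geometric graphs in $\mathbb R^d$ they showed that the repair works if $p<p^*:=1+1/(d-1)$ and fails if $p>p^{**}:=1+1/(d-2)$. They attributed the gap to their method of proof. Later work on Laplacian regularization on such graphs indeed places the transition at $p^*$ (El Alaoui et al., 2016; Slepčev and Thorpe, 2019).

These results leave open whether the degeneracy is caused by the distance function or by the graph. The graph is a design choice, and reweighting it is known to remove the degeneracy at finitely many prescribed points (Calder and Slepčev, 2020). Could a sufficiently clever graph remove it for all pairs of points at once?

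We answer this question for every $p$ and $d$, allowing arbitrary weights, long edges and auxiliary vertices. First, some graph makes distant points arbitrarily much farther apart than neighboring points if and only if $p\le p^{**}$. So the second threshold marks a real limit of the distance function. We also determine the best possible rates, up to logarithmic factors for $p\le p^*$ and almost exactly for $p>p^*$.

Second, we explain this limit by a structure theorem that assumes nothing about the graph. Every finite metric is a shortest path metric, which is the case $p=1$. For each $p>1$, however, the $p$-resistance metrics form a class of finite dimension, and we compute this dimension.

Third, compact limits of $p$-resistances obey a stricter dimension bound. This identifies $p^*$ as the threshold for convergence, again among all graphs.

## 2 Intuition and main results

All graphs $G=(V,E)$ are finite, connected and undirected, with weights $w_e>0$ and resistances $r_e=1/w_e$. Parallel edges are allowed. Throughout, $1<p<\infty$ and $q=p/(p-1)$. The $p$-resistance is

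$$R_p(s,t)=\min\Big\{\sum_{e\in E} r_e|i_e|^p \;\Big|\; i \text{ is a unit flow from } s \text{ to } t\Big\}.$$

We call the sum the *cost* of the flow. The function $R_p$ is a metric (Herbster, 2010), and diameters of vertex sets refer to it. Note that

$$p<p^*\iff q>d,\qquad\qquad p\le p^{**}\iff q\ge d-1 .$$

For $d=2$ we read $p^{**}=\infty$.

As a model of $d$-dimensional data we take the grid $X_L=\{1,\dots,L\}^d$, $d\geq 2$. For lattice points, $|x-y|$ denotes the maximum norm, and *neighbors* are points joined by an edge of $\mathbb Z^d$. Fix $\eta\in(0,1)$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $p$, $d$ and $\eta$.

**Definition 1 (Contrast)** *For a weighted graph $G$ whose vertex set contains $X_L$, let*

$$R^{near}=\max\{R_p(x,y)\mid x,y\in X_L\text{ neighbors}\},\qquad R^{far}=\min\{R_p(x,y)\mid x,y\in X_L,\ |x-y|\ge\eta L\}.$$

*The optimal contrast $K_p(L)$ is the supremum of $R^{far}/R^{near}$ over all such graphs.*

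**Theorem 2 (Two phase transitions)** *Let $\alpha=1-(d-1)(p-1)$. For all sufficiently large $L$:*

1. *If $p<p^*$, then $L^\alpha\lesssim K_p(L)\lesssim L^\alpha(\log L)^5$.*
2. *If $p=p^*$, then $\log L\lesssim K_p(L)\lesssim(\log L)^5$.*
3. *If $p^*<p<p^{**}$, then $K_p(L)\asymp\log L$.*
4. *If $p=p^{**}$, then $\log L/\log\log L\lesssim K_p(L)\lesssim\log L$.*
5. *If $p>p^{**}$, then $K_p(L)\asymp1$.*

The upper bounds also apply to samples. Divide $[0,1]^d$ into $L^d$ equal cubes. If each contains a sample point, one point per cube gives a copy of $X_L$. Thus for $p>p^{**}$, whatever graph is built on the sample, some distant pair has resistance at most a constant times that of some nearby pair. For $p\le p^*$ the unweighted lattice is optimal up to logarithmic factors. In between, the lattice fails but a multiscale graph succeeds.

To state the structure theorem, call a sequence of vertices an *$r$-chain* if consecutive vertices have $p$-resistance at most $r$. A class of metric spaces has *Assouad–Nagata dimension* at most $k$ if there is a constant $C$ with the following property: for each space and each $r>0$, there is a coloring with $k+1$ colors in which all monochromatic $r$-chains have diameter at most $Cr$ (see Lang and Schlichenmaier, 2005). The space $\mathbb R^k$ has dimension $k$ in this sense.

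**Theorem 3 (Dimension of $p$-resistances)** *Let $G$ be any weighted graph and $r>0$. The constants $C_p$ and $C_m$ below depend only on their subscripts.*

1. *$V$ can be colored with $\lfloor q\rfloor+2$ colors so that every monochromatic $r$-chain has diameter at most $C_p\,r$.*
2. *Let $m>q$ be an integer. Every set $X\subset V$ of $N\ge2$ vertices can be colored with $m$ colors so that every monochromatic $r$-chain in $X$ has diameter at most $\big(C_m(m-q)^{-2}\big)^p\,r\log N$.*
3. *With $\lfloor q\rfloor+1$ colors, no constant in Part (1) works for all graphs. If $q$ is not an integer, the order $\log N$ in Part (2) is optimal for $m=\lfloor q\rfloor+1$.*

*In particular, the class of $p$-resistance metrics has Assouad–Nagata dimension $\lfloor q\rfloor+1$.*

The intuition is as follows. Consider soft clusterings in which each point belongs to at most $m$ clusters, and choose one of nearly minimal $q$-energy. Suppose that it spends much energy near a vertex $y$. We can save this energy by assigning the surroundings of $y$ to a new cluster. Some points then belong to $m+1$ clusters, which we repair by a radial projection in an $m$-dimensional simplex. On average the repair costs only a constant factor, because $|z|^{-q}$ is locally integrable on $\mathbb R^m$ when $m>q$. So the chosen clustering has small energy near every vertex, and it varies slowly with respect to $R_p$. This argument handles one slab of the graph. Joining the slabs costs either one more color or a factor $\log N$.

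Unbounded contrast is weaker than convergence. Call a compact metric space $(Y,\rho)$ a *limit of $p$-resistances* if there are graphs $G_n$ and maps $\iota_n:Y\to V(G_n)$ such that $R_p(\iota_nx,\iota_ny)\to\rho(x,y)$ uniformly. Any rescaling can be absorbed into the weights.

**Theorem 4 (Limits of $p$-resistances)** *Every limit of $p$-resistances has topological dimension strictly less than $q$. For $d\ge2$, the cube $[0,1]^d$ carries such a limit metric inducing its usual topology if and only if $p<p^*$.*

Finally, all minimal $s$-$t$-cut values of a graph are encoded by a single tree (Gomory and Hu, 1961). This corresponds to the endpoint $p=\infty$. An approximate version holds for every $p>1$.

**Corollary 5 (Boundedly many trees)** *For every $p>1$ there are constants $k$ and $C$ such that every weighted graph has ultrametrics $U_1,\dots,U_k$ on $V$ with*

$$R_p\le\min_{j\le k} U_j\le C R_p .$$

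An ultrametric is a dendrogram with at most $2|V|$ nodes. So for fixed $p$, $O(|V|)$ numbers determine all $p$-resistances up to a constant factor.

## 3 Potentials, layers and the proof of Theorem 3

### 3.1 Potentials

Write $R=R_p$. Let $\Gamma$ be the metric graph in which each edge $e$ is an interval of length $r_e$. For a Lipschitz map $f$ from $\Gamma$ to a Euclidean space, put $\mathcal E(f)=\int_\Gamma|f'|^q$. If $f$ is linear on $e=(x,y)$, this edge contributes $r_e^{1-q}|f(x)-f(y)|^q$. Functions on $V$ are extended linearly along edges.

For $\emptyset\ne A\subset V$ and $y\in V\setminus A$, let $h_{y,A}$ minimize $\mathcal E(h)$ subject to $h(y)=1$ and $h|_A=0$. It is linear on edges and takes values in $[0,1]$. Set $R(y,A)=\mathcal E(h_{y,A})^{1-p}$, and $R(y,A)=0$ for $y\in A$. This quantity decreases as $A$ grows.

The duality of flows and potentials says that $R(y,\{x\})=R_p(x,y)$ (Alamgir and von Luxburg, 2011, proof of Proposition 4). Hence

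$$|f(y)|\le R(y,A)^{1/p}\mathcal E(f)^{1/q}\ \text{ if } f|_A=0,\qquad |f(x)-f(y)|\le R(x,y)^{1/p}\mathcal E(f)^{1/q}.\tag{1}$$

For vector valued $f$ this follows by projecting onto a line.

**Proposition 6 (Resistance to a set)** *Let $\emptyset\ne A\subset V$ and $x,y\in V$.*

1. *If $A\subset B\subset V$ and $R(b,A)\le\kappa$ for all $b\in B$, then $R(y,A)\le R(y,B)+\kappa$.*
2. *If $y\notin A$ and $h_{y,A}(x)>1/2$, then $R(x,y)\le4^pR(x,A)$.*

The next proposition is the core of the paper. It makes the intuition of Section 2 precise.

**Proposition 7 (From cutoff functions to clusters)** *Let $m>q$ be an integer and $X\subset V$. For each $y\in X$ let $\psi_y:\Gamma\to[0,1]$ be Lipschitz with $\psi_y(y)=1$. Then $X$ can be partitioned into clusters, each carrying one of the colors $1,\dots,m$, such that:*

1. *Every cluster is contained in $\{\psi_y>1/2\}$ for some $y\in X$.*
2. *If $x,y\in X$ have the same color and $R(x,y)\,\mathcal E(\psi_y)^{p-1}\le\delta$, then they lie in the same cluster.*

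*Here $\delta=(c_m(m-q)^2)^p\le1$, and $c_m>0$ depends only on $m$.*

Both propositions are proved in the supplementary material.

### 3.2 Layers

Fix a vertex $o$ and numbers $\kappa_0,\kappa_1,\ldots\ge r$. Subdivide the edges into pieces of resistance at most $r$. This changes neither $\Gamma$ nor the resistances between the old vertices. Define

$$A_0=\{o\},\qquad A_{i+1}=\{x\in V\mid R(x,A_i)\le\kappa_i\}.$$

The set $A_{i+1}$ contains $A_i$ and every vertex within distance $r$ of a vertex of $A_i$. So these sets exhaust $V$, and we can define the *level* $\lambda(x)=\min\{i\mid x\in A_i\}$. It has three properties:

- **(L1)** If $R(x,y)\le r$, then $|\lambda(x)-\lambda(y)|\le1$.
- **(L2)** If $\lambda(x)\ge i+2$, then $R(x,A_i)>\kappa_i$.
- **(L3)** If $\lambda(x)>i$, then $R(x,A_i)\le\kappa_i+\dots+\kappa_{\lambda(x)-1}$.

The first two follow from the definition, and the third from repeated use of Proposition 6(1).

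### 3.3 Proof of Theorem 3

**Part (1).** Let $m=\lfloor q\rfloor+1$, $T=2m+1$ and $C_0=\max\{1/\delta,\,2\cdot4^pT\}$. Call $X$ a *$\kappa$-slab* if, for some set $A$, all $x\in X$ satisfy $\kappa<R(x,A)\le T\kappa$.

Apply Proposition 7 to a $\kappa$-slab with $\psi_y=h_{y,A}$, so that $\mathcal E(\psi_y)^{p-1}<1/\kappa$. By Proposition 6(2), the clusters have diameter at most $C_0\kappa$. Points of equal color at distance at most $\kappa/C_0$ share a cluster.

Now put $\kappa=C_0r$ and $\kappa'=C_0(C_0\kappa+2r)\ge T\kappa$. Build the layers with $\kappa_i=\kappa'$ if $T$ divides $i$, and $\kappa_i=\kappa$ otherwise. For $j\ge0$ let

$$W_j=\{x\mid jT+1\le\lambda(x)\le jT+2\},\qquad S_j=\{x\mid jT+3\le\lambda(x)\le jT+T\},$$

and add $o$ to $W_0$. By (L2) and (L3), $S_j$ is a $\kappa$-slab with respect to $A_{jT+1}$. For $j\ge1$, $W_j$ is a $\kappa'$-slab with respect to $A_{(j-1)T}$, because $2\kappa'+T\kappa\le T\kappa'$.

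Cluster and color each of these slabs as above. The set $W_0$ has diameter at most $2(\kappa'+\kappa)\le C_0\kappa'$, and we make it a single cluster of color 1. Finally, for each $j\ge0$ and $c\in\{1,\dots,m\}$, give a new color $0$ to all vertices that have color $c$ and level $jT+1+2c$. These vertices lie in $S_j$.

Color $0$ never occurs on two consecutive levels. By (L1), an $r$-chain of color $0$ stays on one level. All its vertices then had the same old color, so it lies in one cluster of some $S_j$.

An $r$-chain of color $c\ge1$ avoids all levels $jT+1+2c$. Hence it lies in $S_{j-1}\cup W_j\cup S_j$ for some $j$, where $S_{-1}=\emptyset$. Each segment of the chain that avoids $W_j$ stays in $S_{j-1}$ or in $S_j$. It therefore stays in one cluster and has diameter at most $C_0\kappa$.

Consequently, successive visits to $W_j$ are at distance at most $C_0\kappa+2r=\kappa'/C_0$, so all visits belong to one cluster of $W_j$. The chain has diameter at most $C_0\kappa'+2(C_0\kappa+r)$, which is a constant multiple of $r$.

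**Part (2).** We apply Proposition 7 to an auxiliary graph in which it is cheap to cut off high levels. Choose $o\in X$ and build the layers with all $\kappa_i$ equal to $\kappa=10^{p-1}r/\delta$. Let $D=\lceil\log_2N\rceil$.

For $0\le j\le\max\lambda+1$, let $\Gamma_j$ be a copy of $\Gamma$ with all resistances multiplied by $2^{j(p-1)}$. This multiplies energies by $2^{-j}$. For each $x\in X$, identify the copies of $x$ in all $\Gamma_j$ with $j\ge\lambda(x)$, and call the resulting vertex $x$ again. We obtain a graph that is connected through $o$. Denote its energy and resistance by $\mathcal E'$ and $R'$.

Fix $y\in X$ and put $i=\lambda(y)$. On $\Gamma$, let $h=h_{y,A_{i-2}}$ if $i\ge2$, and $h\equiv1$ otherwise. Let $\varphi$ be the minimum of the functions $1-h_{x,A_{i+D}}$ over all $x\in X$ with $\lambda(x)\ge i+D+2$, or $\varphi\equiv1$ if there are none. Then $\varphi=1$ on $A_{i+D}$. By (L2), $\mathcal E(h)\le\kappa^{1-q}$ and $\mathcal E(\varphi)\le N\kappa^{1-q}$. Define

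$$\psi_y=\begin{cases}0&\text{on }\Gamma_j,\ j\le i-2,\\ h&\text{on }\Gamma_j,\ i-2<j\le i+D,\\ \min(h,\varphi)&\text{on }\Gamma_j,\ j>i+D.\end{cases}$$

For $x\in X$ and any $j\ge\lambda(x)$, the value at the copy of $x$ in $\Gamma_j$ is $\min(h(x),\varphi(x))$. So $\psi_y$ respects the identifications, and $\psi_y(y)=1$. Moreover,

$$\mathcal E'(\psi_y)\le\kappa^{1-q}\Big(\sum_{j\ge i-1}2^{-j}+N\sum_{j>i+D}2^{-j}\Big)\le5\cdot2^{-i}\kappa^{1-q}.$$

Suppose that $x\in X$ and $R(x,y)\le r$. By (L1), both vertices belong to $\Gamma_{i+1}$, so $R'(x,y)\le2^{(i+1)(p-1)}r$. Therefore

$$R'(x,y)\,\mathcal E'(\psi_y)^{p-1}\le10^{p-1}r/\kappa=\delta .$$

In the coloring given by Proposition 7, every monochromatic $r$-chain thus lies in one cluster, and hence in one set $X\cap\{\psi_y>1/2\}$.

A vertex $x$ of this set has $\lambda(x)\le i+D+1$ and $h(x)>1/2$. If $i\ge2$, Proposition 6(2) and (L3) give $R(x,y)\le4^p(D+3)\kappa$. If $i\le1$, (L3) gives $R(x,y)\le R(x,o)+R(o,y)\le(D+3)\kappa$. Substituting the values of $\kappa$ and $\delta$ proves the claim.

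Part (3) is proved at the end of Section 4. □

## 4 Grids and the proof of Theorem 2

### 4.1 Upper bounds

We use the Hex theorem (Gale, 1979). It states that whenever $X_L$ is colored with at most $d$ colors, two opposite faces are joined by a monochromatic sequence whose consecutive points satisfy $|x-y|=1$.

Such a sequence is an $r$-chain for $r=dR^{near}$, and its endpoints satisfy $|x-y|=L-1\ge\eta L$. So for large $L$:

> **(H)** Every coloring of $X_L$ with at most $d$ colors has a monochromatic $dR^{near}$-chain of diameter at least $R^{far}$.

If $p>p^{**}$, then $\lfloor q\rfloor+2\le d$, and Theorem 3(1) gives $K_p(L)\lesssim1$. If $p>p^*$, then $q<d$, and Theorem 3(2) with $m=d$ gives

$$K_p(L)\le d^2\big(C_d(d-q)^{-2}\big)^p\log L.\tag{2}$$

For $p\le p^*$ we change the exponent.

**Proposition 8 (Change of exponent)** *If $1<p<p'$, then $K_p(L)\le(2dL^d)^{1-p/p'}K_{p'}(L)^{p/p'}$.*

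*Proof.* Scale a given graph so that $R^{near}=1$. For each of the at most $dL^d$ pairs of neighbors, choose a unit flow of cost at most 1. Choose numbers $\vartheta_e>0$ that dominate the absolute values of all these flows on $e$ and satisfy $\sum_er_e\vartheta_e^p\le2dL^d$.

Define new resistances $r_e'=r_e\vartheta_e^{p-p'}$. Each chosen flow satisfies $\sum r'_e|i_e|^{p'}\le\sum r_e|i_e|^p\le1$. Hence some pair with $|x-y|\ge\eta L$ is joined by a unit flow $i$ with $\sum r'_e|i_e|^{p'}\le K_{p'}(L)$. Hölder's inequality gives

$$\sum_e r_e|i_e|^p=\sum_e r_e\vartheta_e^p\Big(\frac{|i_e|}{\vartheta_e}\Big)^p\le(2dL^d)^{1-p/p'}\Big(\sum_e r'_e|i_e|^{p'}\Big)^{p/p'}.\qquad\square$$

Let $p\le p^*$, and let $p'$ be conjugate to $d-1/\log L$. Then $p^*<p'\le3$ for large $L$, and (2) gives $K_{p'}(L)\lesssim(\log L)^{2p'+1}$. Also, $d(1-p/p')=\alpha+O(1/\log L)$. Since $p\le2$, Proposition 8 yields

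$$K_p(L)\lesssim L^\alpha(\log L)^{2p+1}\le L^\alpha(\log L)^5.$$

This proves all upper bounds in Theorem 2.

### 4.2 Lower bounds

The next two propositions are proved in the supplementary material. A lattice cube of side $\ell$ in $\mathbb Z^k$ has $\ell^k$ points.

**Proposition 9 (Unweighted lattices)**

1. *Let $Q\subset B\subset\mathbb Z^k$ be cubes of sides $s\le\ell$, where $k\le d$. There is a unit flow in $B$ from the uniform distribution on $Q$ to the uniform distribution on $B$ with cost $\lesssim\sum_{i=s}^{2\ell}i^{-(k-1)(p-1)}$.*
2. *On the lattice $X_L$ we have $R_p(x,y)\asymp H(|x-y|)$, where $H(\ell)=\sum_{i=1}^{\ell}i^{-(d-1)(p-1)}$.*

**Proposition 10 (Multiscale graphs)** *If $p<p^{**}$, then $K_p(L)\gtrsim\log L$. If $p=p^{**}$, then $K_p(L)\gtrsim\log L/\log\log L$.*

Proposition 9(2) gives the lower bounds in Parts (1) and (2) of Theorem 2. Proposition 10 gives those in Parts (3) and (4). The complete graph shows that $K_p(L)\ge1$. This proves Theorem 2. □

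**Proof of Theorem 3, Part (3).** Take $d=\lfloor q\rfloor+1$. Then $p\le p^{**}$, with strict inequality if $q$ is not an integer. Apply (H) to the graphs of Proposition 10, with $X=X_L$ and $N=L^d$. □

## 5 Related results and methods

**Decompositions by resistance.** For $p=2$, Alev et al. (2018) showed that removing a small fraction of the edge weight leaves pieces whose resistance diameter is at most of the order of the inverse average degree. Peng et al. (2026) obtained a nearly optimal trade-off and a nested version. Those results are algorithmic and measure resistance inside the pieces. Theorem 3 measures it in the whole graph, but holds for every $p>1$, at every scale, and with no exceptional edges or vertices.

Kalman and Krauthgamer (2021) studied the metrics $R_p^{1/p}$ and proposed extending structures such as the Gomory–Hu tree to other $p$. Corollary 5 provides such a structure, with a constant approximation factor.

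**Origins of the tools.** Projection from a random center is due to Federer and Fleming (1960). Hardt and Lin (1987) and Hardt et al. (1988) used it for energy minimizing maps into manifolds, and the latter paper derives universal local energy bounds. Proposition 7 adapts that idea to soft clusterings with constrained supports, using the standard hole-filling iteration. Papasoglu (2020) obtains dimension bounds from nearly minimal separating sets in a similar spirit.

The gluing of thin and thick slabs follows the idea of the Hurewicz-type theorem of Brodskiy et al. (2008). The passage from colorings to trees follows Lang and Schlichenmaier (2005). The first graph in Proposition 10 is a hyperbolic filling, whose finite energy functions are familiar from Bourdon and Pajot (2003). Proposition 9 is a standard use of random paths (Lyons and Peres, 2016).

## 6 Conclusions

The exponent $p$ limits the dimension of the geometry that $p$-resistances can represent, regardless of the graph. For $d$-dimensional data, convergence to a metric with the correct topology is possible exactly for $p<1+1/(d-1)$. Unbounded contrast between far and near pairs is possible exactly for $p\le1+1/(d-2)$.

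Some quantitative questions remain open. Our bounds on the contrast differ by a power of $\log L$ for $p\le p^*$, and by a factor $\log\log L$ at $p^{**}$. We have also not given an efficient algorithm for finding the colorings of Theorem 3 or the trees of Corollary 5.

---

# SUPPLEMENTARY MATERIAL

We repeatedly use that two Lipschitz maps on $\Gamma$ have the same derivative almost everywhere on the set where they agree.

## Proof of Proposition 6

**Part (1).** We may assume that $a:=R(y,A)>\kappa$. The function $g=a\,h_{y,A}$ satisfies $g(y)=\mathcal E(g)=a$. For $0\le t\le a$, the function $\min(g,t)-(t/a)g$ vanishes on $A\cup\{y\}$. The first variation of $\mathcal E$ at $g$ in this direction is therefore zero, which says that

$$\mathcal E(\min(g,t))=t.$$

For $b\in B$ and $t=g(b)$, inequality (1) applied to $\min(g,t)$ gives $t\le\kappa^{1/p}t^{1/q}$. So $g\le\kappa$ on $B$. The function $(g-\kappa)_+$ thus vanishes on $B$. Its value at $y$ and its energy both equal $a-\kappa$. By (1), $a-\kappa\le R(y,B)$. □

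**Part (2).** Assume $x\ne y$, and put $h=h_{y,A}$ and $\varphi=h_{y,\{x\}}$. The function $\min(h,\varphi)$ satisfies the constraints that define $h$. By minimality,

$$\int_{\{h>\varphi\}}|h'|^q\le\int_{\{h>\varphi\}}|\varphi'|^q .$$

Hence $f=(h-\varphi)_+$ satisfies $\mathcal E(f)^{1/q}\le2\mathcal E(\varphi)^{1/q}=2R(x,y)^{-1/p}$. It vanishes on $A$, and $f(x)=h(x)>1/2$. By (1), $1/2<2R(x,A)^{1/p}R(x,y)^{-1/p}$. □

## Proof of Proposition 7

Let $\Sigma_m\subset\ell^2(\mathbb N)$ be the set of probability vectors with at most $m$ nonzero coordinates. All maps below use only finitely many coordinates. Note that $m\ge2$, because $q>1$. The symbol $C_m$ denotes varying constants that depend only on $m$.

**Proposition 11 (Projection)** *Let $q<m$ and let $v:\Gamma\to\Sigma_{m+1}$ be Lipschitz. Put $O=\{x\mid v(x)\notin\Sigma_m\}$. There is a Lipschitz map $\tilde v:\Gamma\to\Sigma_m$ such that $\tilde v=v$ outside $O$, $\operatorname{supp}\tilde v(x)\subset\operatorname{supp}v(x)$ for all $x$, and*

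$$\int_O|\tilde v'|^q\le P\int_O|v'|^q,\qquad\text{where } P=\frac{C_m}{m-q}\ge1.$$

*Proof.* The set $O$ is a finite disjoint union of open sets $O_\sigma=v^{-1}(\operatorname{int}\sigma)$, where $\sigma$ ranges over $m$-dimensional faces of $\Sigma_{m+1}$. Let $B_\sigma$ be the ball concentric with the inscribed ball of $\sigma$ and with half its radius.

For $z\in B_\sigma$, let $\pi_z:\sigma\setminus\{z\}\to\partial\sigma$ be the radial projection from $z$. It fixes $\partial\sigma$, and its local Lipschitz constant at $w$ is at most $C_m/|w-z|$. For every $w\in\sigma$, the average of $|w-z|^{-q}$ over $z\in B_\sigma$ is at most $C_m/(m-q)$.

Since $m\ge2$, the image $v(\Gamma)$ has $m$-dimensional measure zero. By Fubini's theorem there is a center $z\in B_\sigma\setminus v(\Gamma)$ with

$$\int_{O_\sigma}|(\pi_z\circ v)'|^q\le P\int_{O_\sigma}|v'|^q .$$

Define $\tilde v=\pi_z\circ v$ on $O_\sigma$, and $\tilde v=v$ outside $O$. The projections fix the boundaries of the faces, and the compact set $v(\Gamma)$ has positive distance from the finitely many centers. So $\tilde v$ is Lipschitz. □

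We now prove Proposition 7. If some $\psi_y$ is constant, we take $X$ as a single cluster. So assume that $\mathcal E(\psi_y)>0$ for all $y\in X$.

**Step 1: A nearly optimal soft clustering.** Call a Lipschitz map $u:\Gamma\to\Sigma_m$ *admissible* if, for every coordinate $i$, the set $\{x\in X\mid u_i(x)>0\}$ lies in $\{\psi_y>1/2\}$ for some $y\in X$. Admissible maps exist: send the vertices to distinct basis vectors and interpolate linearly. Fix an admissible $u$ whose energy exceeds the infimum by at most $\min_y\mathcal E(\psi_y)$.

**Step 2: The energy is small near every vertex of $X$.** Fix $y\in X$, write $\psi=\psi_y$, and let

$$I(t)=\int_{\{\psi>t\}}|u'|^q.$$

For $1/2\le s<t\le3/4$ define

$$\chi=\min\Big\{1,\frac{(\psi-s)_+}{t-s}\Big\},\qquad v=(1-\chi)u+\chi\,\mathbf e,$$

where $\mathbf e$ is a basis vector not used by $u$. Then $v$ maps into $\Sigma_{m+1}$. It equals $u$ on $\{\psi\le s\}$, equals $\mathbf e$ on $\{\psi>t\}$, and satisfies $|v'|\le|u'|+2|\psi'|/(t-s)$.

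The map $\tilde v$ from Proposition 11 is admissible. Indeed, the supports of the old coordinates have not grown, and the new coordinate is supported in $\{\psi>1/2\}$. Since $O\subset\{s<\psi\le t\}$, we get, with $B=3^mP$,

$$\mathcal E(\tilde v)\le\mathcal E(u)-I(s)+B\big(I(s)-I(t)+(t-s)^{-q}\mathcal E(\psi)\big).$$

By the choice of $u$, we have $\mathcal E(u)\le\mathcal E(\tilde v)+\mathcal E(\psi)$. Hence

$$I(t)\le I(s)\le B\big(I(s)-I(t)\big)+(B+1)(t-s)^{-q}\mathcal E(\psi).$$

With $\theta=B/(B+1)$ this becomes

$$I(t)\le\theta I(s)+(t-s)^{-q}\mathcal E(\psi).\tag{3}$$

Let $\tau=\theta^{1/(q+1)}$ and $t_j=1/2+\tau^j/4$. Apply (3) successively with $t=t_j$ and $s=t_{j+1}$. The remainder $\theta^jI(t_j)\le\theta^j\mathcal E(u)$ tends to zero, so

$$I(3/4)\le\sum_{j\ge0}\theta^j\Big(\frac4{(1-\tau)\tau^j}\Big)^q\mathcal E(\psi)=\frac{4^q\,\mathcal E(\psi)}{(1-\tau)^{q+1}}.$$

Bernoulli's inequality gives $1-\tau\ge1/((q+1)(B+1))$. Since $(q+1)/q\le2$, we conclude that

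$$I(3/4)^{1/q}\le C_m(m-q)^{-2}\,\mathcal E(\psi)^{1/q}.$$

**Step 3: The clustering varies slowly.** Let $\zeta=(4\psi-3)_+$. Then $\zeta(y)=1$ and $\mathcal E(\zeta)^{1/q}\le4\mathcal E(\psi)^{1/q}$. Since $|u|\le1$, we also have $\mathcal E(\zeta u)^{1/q}\le I(3/4)^{1/q}+4\mathcal E(\psi)^{1/q}$. Applying (1) to $\zeta u$ and to $\zeta$ gives, for all $x\in X$,

$$|u(x)-u(y)|\le|(\zeta u)(x)-(\zeta u)(y)|+|\zeta(x)-\zeta(y)|\le\frac{C_m}{(m-q)^2}\big(R(x,y)\,\mathcal E(\psi_y)^{p-1}\big)^{1/p}.$$

Choose $c_m\le m^{-2}$ so small that the right hand side is less than $1/(2m^2)$ whenever $R(x,y)\mathcal E(\psi_y)^{p-1}\le\delta$.

**Step 4: Rounding.** For $x\in X$, sort the coordinates of $u(x)$ in decreasing order. The first is at least $1/m$ and the $(m+1)$-th is zero. So for some $c\le m$, the $c$-th exceeds the $(c+1)$-th by at least $1/m^2$. Give $x$ such a color $c$, and let $S(x)$ be the set of indices of its $c$ largest coordinates. The clusters are the sets on which $S$ is constant.

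Every $i\in S(x)$ has $u_i(x)>0$, so admissibility gives Property (1). If $x$ and $y$ have the same color $c$ and $|u(x)-u(y)|<1/(2m^2)$, then their $c$ largest coordinates have the same indices. This gives Property (2). □

## Proof of Proposition 9

**Part (1).** Choose $x\in Q$ and $z\in B$ independently and uniformly. Send a unit flow along a monotone lattice path from $x$ to $z$ that stays within bounded distance of the segment $[x,z]$. The expectation is a flow with the required sources and sinks.

Fix $x$ and an edge $e$ at distance $i\ge1$ from $x$. If the path uses $e$, then $z$ lies within distance $O(\ell/i)$ of a ray from $x$ through $e$. There are $O(\ell(\ell/i)^{k-1})$ such points in $B$. So $e$ is used with probability $O((1+i)^{1-k})$, and this bound also holds for $i=0$.

Averaging over $x\in Q$ bounds the expected flow on $e$ by $O((s+\operatorname{dist}(e,Q))^{1-k})$. The number of edges with $s+\operatorname{dist}(e,Q)=i$ is $O(s^k)$ for $i=s$, and $O(i^{k-1})$ for $s<i\le2\ell$. Summing the $p$-th powers gives the claim.

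**Part (2).** Distinct points $x,y$ lie in a cube $B\subset X_L$ of side $|x-y|+1$. Subtract the flows from Part (1) for $Q=\{x\}$ and $Q=\{y\}$. This gives the upper bound.

For the lower bound take $f(z)=H(\min\{|z-x|,|y-x|\})$. Then $f(y)-f(x)=H(|x-y|)$. Since $(p-1)q=p$,

$$\mathcal E(f)\lesssim\sum_{i=1}^{|x-y|}i^{d-1}\,i^{-(d-1)p}=H(|x-y|).$$

Now apply (1). □

## Proof of Proposition 10

Let $k=d-1$. Put $b=2$ if $p<p^{**}$, and $b=\lceil\log L\rceil$ if $p=p^{**}$. Let $J$ be the largest integer with $b^{2J}\le\eta L$, and $M$ the smallest with $b^M\ge L$. For large $L$ we have $J<M$ and $M\asymp J\asymp\log L/\log b$. We construct a graph with $R^{near}\lesssim1$ and $R^{far}\gtrsim J$.

For $0\le j\le J$, divide $Z=\{1,\dots,b^M\}^k$ into cubes of side $b^j$, called *cells of generation $j$*. Two cells are *adjacent* if they have the same generation and share a face, or if one is the parent of the other. The cells of generations $1,\dots,J$ will be vertices of the graph.

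Write the points of $X_L$ as $(z,t)$ with $z\in Z$ and $1\le t\le L$. Attach $(z,t)$ by a single edge of resistance 1 to the cell of generation $\lceil Jt/L\rceil$ that contains $z$. Neighbors in $X_L$ are attached to equal or adjacent cells. Our test functions will be constant on these attaching edges.

Fix points $(z,t)$ and $(z',t')$ at distance at least $\eta L$. Let their cells be $Q_0$ and $Q_1$, of generations $a\le a'$. Then

$$a'-a\ge\eta J-1\qquad\text{or}\qquad|z-z'|\ge b^{2J}.\tag{4}$$

For a cube $Q$ put $\omega(Q)=\operatorname{side}(Q)+\operatorname{dist}(z,Q)$. By (1), the bound $R^{far}\gtrsim J$ follows once we find a function $f$ with $f(Q_1)-f(Q_0)\gtrsim J$ and $\mathcal E(f)\lesssim J$.

**The case $p<p^{**}$, that is $q>k$.** Join adjacent cells of generations $1,\dots,J$ by edges of resistance 1. Then $R^{near}\le3$.

Let $f(Q)=\log_2\omega(Q)$. We have $f(Q_0)=a$ and $\omega(Q_1)\ge\max\{2^{a'},|z-z'|\}$. So (4) gives $f(Q_1)-f(Q_0)\ge\eta J-1$.

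A cell $Q$ of generation $j$ is adjacent to boundedly many cells, and $f$ changes by $O(2^j/\omega(Q))$ along the corresponding edges. For $i\ge j$, there are $O(2^{(i-j)k})$ cells of generation $j$ with $2^i\le\omega(Q)<2^{i+1}$. Therefore

$$\mathcal E(f)\lesssim\sum_{i=1}^{M+1}\sum_{j=1}^{i}2^{(i-j)(k-q)}\lesssim J.$$

**The case $p=p^{**}$, that is $q=k\ge2$.** Now we put no edges between cells. Instead, we add the lattice on $Z$, with all resistances equal to $1/\log b$. In every cell $Q$ of generation $j\ge1$ choose one subcell $Q^\circ$ of generation $j-1$. Join $Q$ to each lattice point of $Q^\circ$ by an edge of resistance $|Q^\circ|^{p-1}$, where $|Q^\circ|$ is the number of points. A unit flow spread evenly over these edges has cost 1.

Consider two adjacent cells, and let $j$ be the smaller of their generations. They lie in a common cube $B\subset Z$ of side $b^{j+1}$, and their chosen subcells have side at least $b^{j-1}$. We route a unit flow from one subcell to the uniform distribution on $B$, and from there to the other subcell. Since $(k-1)(p-1)=1$, Proposition 9(1) bounds the cost by a constant times

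$$\frac1{\log b}\sum_{i=b^{j-1}}^{2b^{j+1}}\frac1i\lesssim1.$$

Hence $R^{near}\lesssim1$.

Let $f(w)=\log_b(1+|w-z|)$ for $w\in Z$, and $f(Q)=\log_b\omega(Q^\circ)$ for cells. We have $\omega(Q_0^\circ)\le b^a$ and $\omega(Q_1^\circ)\ge\max\{b^{a'-1},|z-z'|-b^J\}$. So (4) gives $f(Q_1)-f(Q_0)\ge\eta J-2$.

Because $q=k$, the energy on the lattice edges is at most a constant times

$$(\log b)^{q-1}\sum_{i=1}^{b^M}\frac{i^{k-1}}{(i\log b)^q}\lesssim M.$$

The energy on the edges from a cell $Q$ of generation $j$ to its subcell is

$$\frac1{|Q^\circ|}\sum_{w\in Q^\circ}|f(w)-f(Q)|^q\lesssim\Big(\frac{s}{\omega(Q^\circ)}\Big)^q,\qquad s=b^{j-1}.$$

If $\operatorname{dist}(z,Q^\circ)\ge s$, this follows from the mean value theorem. Otherwise $\omega(Q^\circ)<2s$, and the left hand side is at most a constant times $s^{-k}\sum_{i\le2s}i^{k-1}\log^q(2s/i)\lesssim1$.

In generation $j$, boundedly many cells lie within distance $b^j$ of $z$, and they contribute $O(1)$. For $i\ge1$, there are $O(i^{k-1})$ cells at distance between $ib^j$ and $(i+1)b^j$. Together these contribute at most a constant times

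$$\sum_{i=1}^{b^M}\frac{i^{k-1}}{(bi)^k}\lesssim\frac{\log L}{b^k}\lesssim1.$$

Summing over the generations gives $\mathcal E(f)\lesssim M+J\lesssim J$. □

## Proof of Theorem 4

Let $(Y,\rho)$ be a limit of $p$-resistances, and suppose that $\dim Y\ge m:=\lceil q\rceil\ge2$. We use the Eilenberg–Otto theorem (Engelking, 1978, Theorem 1.7.9). It provides $m$ pairs $(Y_i^0,Y_i^1)$ of disjoint nonempty closed sets with the following property: any $m$ closed sets that separate the respective pairs have a common point.

Consequently, if $F:Y\to[0,1]^m$ is continuous with $F_i=0$ on $Y_i^0$ and $F_i=1$ on $Y_i^1$, then $F(Y)\supset(0,1)^m$. Indeed, the level sets $\{F_i=z_i\}$ are such separating sets.

**Maps of bounded energy.** Let $\sigma=\min_i\rho(Y_i^0,Y_i^1)>0$. Choose finite $4^{-p}\sigma$-nets $N_i^0\subset Y_i^0$ and $N_i^1\subset Y_i^1$. For large $n$, define on the metric graph of $G_n$

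$$g_i^n=\min_{a\in N_i^0}\ \max_{b\in N_i^1}\ h_{\iota_nb,\{\iota_na\}},\qquad F_i^n=\min\{1,(3g_i^n-1)_+\}.$$

Each potential in this formula has energy at most $\sigma^{1-q}+o(1)$, and their number is fixed. So $F^n=(F^n_1,\dots,F^n_m)$ satisfies $\mathcal E(F^n)\le E_0$ for a constant $E_0$ independent of $n$.

By (1), for large $n$ we have $g_i^n\le1/3$ on $\iota_nY_i^0$ and $g_i^n\ge2/3$ on $\iota_nY_i^1$. Also by (1), uniformly in $x,y\in Y$,

$$|F^n(\iota_nx)-F^n(\iota_ny)|\le E_0^{1/q}(\rho(x,y)+o(1))^{1/p}.$$

By the Arzelà–Ascoli argument, a subsequence of $F^n\circ\iota_n$ converges uniformly to a continuous map $F$. It has the boundary values above, so $F(Y)\supset(0,1)^m$.

**The contradiction.** Fix $\varepsilon>0$. Since $q\le m$ and $m\ge2$, points of $\mathbb R^m$ have zero $q$-capacity. That is, there is a smooth function $\chi$ that equals 1 near the origin, vanishes outside the ball of radius $1/4$, and satisfies $\int|\nabla\chi|^q\le\varepsilon$. The chain rule and Fubini's theorem give

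$$\int_{[1/3,2/3]^m}\mathcal E\big(\chi(F^n-z)\big)\,dz\le\varepsilon E_0.$$

Choose $z_n$ in this cube such that $f_n=\chi(F^n-z_n)$ has energy at most $3^m\varepsilon E_0$. Choose $x_n\in Y$ with $F(x_n)=z_n$, and fix $a\in Y_1^0$. Far enough along the subsequence, $f_n(\iota_nx_n)=1$ and $f_n(\iota_na)=0$. By (1),

$$1\le(\operatorname{diam}Y+1)^{1/p}(3^m\varepsilon E_0)^{1/q}.$$

This is false for small $\varepsilon$. Hence $\dim Y<q$. For the cube this forces $d<q$, that is $p<p^*$.

**Existence for $p<p^*$.** Take the lattice $X_L$ with all resistances equal to $L^{-\alpha}$, and let $\iota_Lx$ be a point of $X_L$ nearest to $Lx$. By Proposition 9(2), for $x,y\in[0,1]^d$,

$$(|x-y|-2/L)_+^\alpha\lesssim R_p(\iota_Lx,\iota_Ly)\lesssim(|x-y|+2/L)^\alpha .$$

The triangle inequality and the Arzelà–Ascoli argument give a uniformly convergent subsequence. Its limit is a metric comparable to $|x-y|^\alpha$, and so it induces the usual topology. □

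## Proof of Corollary 5

For $i\in\mathbb Z$ apply Theorem 3(1) with $r=3\cdot2^i$. Split each color class $c$ into its components with respect to monochromatic $r$-chains. Let $\mathcal F_{i,c}$ consist of the closed $2^i$-neighborhoods of these components.

The members of $\mathcal F_{i,c}$ have diameter at most $C'2^i$, where $C'=3C_p+2$, and their mutual distances exceed $2^i$. Every pair with $R_p(x,y)\le2^i$ lies in a member of $\mathcal F_{i,c}$ for some $c$.

Fix an integer $s$ with $2^s\ge C'+2$. Let $\mathcal P_{i,c}$ be the finest partition of $V$ in which every member of $\mathcal F_{i,c},\mathcal F_{i-s,c},\mathcal F_{i-2s,c},\dots$ lies inside one class.

We claim that its classes have diameter at most $(C'+2)2^i$. For very negative $i$ they are singletons. If the claim holds for $i-s$, the classes of $\mathcal P_{i-s,c}$ have diameter at most $2^i$, so each meets at most one member of $\mathcal F_{i,c}$. A class of $\mathcal P_{i,c}$ is then either an old class, or the union of the old classes that meet one such member. The claim follows.

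For a color $c$ and a residue $a$ modulo $s$, define for $x\ne y$

$$U_{a,c}(x,y)=\min\Big(\{\operatorname{diam}V\}\cup\big\{(C'+2)2^i\ \big|\ i\equiv a \ (\mathrm{mod}\ s),\ x\text{ and }y\text{ share a class of }\mathcal P_{i,c}\big\}\Big).$$

The partitions involved are nested, so $U_{a,c}$ is an ultrametric. By the claim, $U_{a,c}\ge R_p$.

Given $x\ne y$, choose $i$ with $2^{i-1}<R_p(x,y)\le2^i$. For $a\equiv i$ and a suitable color $c$ we get $U_{a,c}(x,y)\le2(C'+2)R_p(x,y)$. The number of ultrametrics is $s(\lfloor q\rfloor+2)$, which depends only on $p$. □
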